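# The Quadratic Barrier in MaxSAT-Based Compression of Tsetlin Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tsetlin Machine can be compressed by selecting a smallest set of clauses that separates all differently classified samples. The standard encoding of this problem has one constraint per pair of samples, which limits its use. We ask whether auxiliary variables can remove the quadratic cost without weakening the solver's inference, and we find a sharp threshold. Suppose that there are $n$ samples and $\omega(\log n)$ clauses. For almost every table of clause outputs, a CNF encoding with $S$ constraints lets unit propagation enforce at most $S\,n^{o(1)}$ pairs. The same bound holds for linear programming relaxations. Both bounds are unconditional and allow any number of auxiliary variables and constraints of any length. Matching the strength of the pairwise encoding therefore takes $n^{2-o(1)}$ constraints, even though an exact encoding of near-linear size exists. With $O(\log n)$ clauses, in contrast, $n^{2-\Omega(1)}$ constraints always suffice. The results apply equally to minimum feature selection.

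## 1. Introduction

A Tsetlin Machine (TM) classifies Boolean inputs by a vote among conjunctions of literals, called clauses (Granmo, 2018). Szeider (2026) showed that accurate small classifiers can be obtained by training a large TM and solving the *Minimum Discriminating Clause Set* (MDCS) problem with a MaxSAT solver. The task is to keep as few clauses as possible, so that any two training samples with different predictions differ on some retained clause.

**The quadratic-encoding problem.** The encoding has one constraint per pair. Szeider reports that it becomes intractable at about 5,000 samples. He reaches 100,000 by splitting the data into blocks, following Ghosh & Meel (2019). This gives up the guarantee for pairs in different blocks, and the remaining quadratic growth is the first limitation he lists.

There is good reason to expect a better encoding. With $n$ samples and $m$ clauses, an instance consists of only about $nm$ bits, and a proposed solution can be checked by sorting. For other pairwise conditions, such as at-most-one, auxiliary variables reduce quadratic size to linear with no loss of propagation (Sinz, 2005). We ask whether this can be done for MDCS.

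**Our results.** A formulation *enforces* a pair if the solver notices, without search, when all clauses separating that pair have been discarded. For a SAT solver this means a conflict by unit propagation. For an integer programming solver it means that the linear programming (LP) relaxation implies the pair's inequality. We prove the following.

1. For every $\varepsilon>0$ there is a $\lambda$ such that, for almost all outputs of $m\ge\lambda\log n$ clauses, a CNF encoding with $S$ constraints enforces at most $Sn^\varepsilon$ pairs (Theorem 4.8).
2. The same holds for LPs (Theorem 4.3). Moreover, LPs with $n^{2-\varepsilon}$ inequalities have a polynomial integrality gap, whereas the pairwise LP has a logarithmic one (Corollary 5.3).
3. If $m=O(\log n)$, every instance has a CNF encoding with $n^{2-\Omega(1)}$ constraints that enforces all pairs. It also has an LP of that size that is within a factor $1-o(1)$ of the pairwise LP (Theorem 5.1).

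Above the logarithmic threshold, then, listing pairs is an essentially optimal use of any constraint budget.

**Our approach.** Counting cannot give a quadratic bound, because the instance has too few bits. We instead look at the set of clauses on which two samples agree, and compare it with a fresh random set. A fresh random set almost always contains a solution, so a sound formulation cannot refute it. To each constraint we attach a circuit of size $n^{\varepsilon}$ that accepts very few sets. We show that the agreement set of every enforced pair is accepted by one of these circuits. The whole formulation is large enough to memorize the data, but a single circuit is not, so each circuit accounts for few pairs.

## 2. Background

### 2.1. Tsetlin Machines and MDCS

A TM has a clause pool $\mathcal C=\mathcal C^+\cup\mathcal C^-$. It predicts $+1$ if at least as many clauses of $\mathcal C^+$ as of $\mathcal C^-$ evaluate to 1, and $-1$ otherwise. Fix samples $\mathbf x_1,\dots,\mathbf x_n$. For a pair $e=\{i,j\}$ let
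$$\mathrm{Sep}(e)=\{c\in\mathcal C: c(\mathbf x_i)\ne c(\mathbf x_j)\}.$$
The pair is *discriminating* if its two predictions differ. A set $K\subseteq\mathcal C$ is *discriminating* if it meets $\mathrm{Sep}(e)$ for every discriminating pair $e$. MDCS asks for such a set of minimum size, or of minimum weight under positive clause weights.

### 2.2. Encodings and Relaxations

Each $c\in\mathcal C$ has a selection variable $s_c$. We call the disjunctions in a CNF formula *hard clauses*, to distinguish them from TM clauses. The *pairwise encoding* has the hard clause $\bigvee_{c\in\mathrm{Sep}(e)}s_c$ for each discriminating pair. The *pairwise LP* has the inequalities $s(\mathrm{Sep}(e))\ge1$ and $0\le s\le 1$, where $s(A)=\sum_{c\in A}s_c$.

*Unit propagation* repeatedly finds a hard clause with one unassigned literal and all others false, and makes that literal true. It reaches a *conflict* if all literals of some hard clause become false.

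Logarithms are to base 2. Besides Farkas' lemma and the Chernoff–Hoeffding bounds, we use one external result. This is the inequality of Bonami (1970): for a real function $f$ on the uniform Boolean cube and $0\le\gamma\le1$,
$$\sum_I\gamma^{|I|}\hat f(I)^2\le\|f\|_{1+\gamma}^2. \tag{1}$$

### 2.3. Related Work

**Discriminating Sets.** With clauses read as features, MDCS is the minimum feature problem of Almuallim & Dietterich (1994). The pairwise encoding is the discernibility function of Skowron & Rauszer (1992). We know of no earlier lower bound on the number of constraints in its reformulations that approaches $n^2$.

**Propagation and Monotone Circuits.** Bessiere et al. (2009) relate unit propagation to monotone circuits, for which Razborov (1985) introduced the approximation method. This relation loses polynomial factors, so we work with propagation directly. Choudhury et al. (2026) prove near-quadratic monotone circuit bounds for Orthogonal Vectors in dimension $n^{o(1)}$. There the vectors are the circuit's input, while here the data are fixed and the encoding may depend on them arbitrarily. Counting bounds for encodings (Krapivin et al., 2026) are limited by the description length of the instance.

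**Extended Formulations.** Our LP bound starts from the factorization argument of Yannakakis (1991). Strong bounds are known by counting (Rothvoß, 2013), by lifting (Kothari et al., 2017), and through bounded independence (arXiv:2612.35578). Kwan et al. (2022) construct polytopes with at most $N$ vertices, dimension $N^{o(1)}$, and extension complexity $N^{1-o(1)}$. We need the optimal exponent for a prescribed system, whose $n^2$ inequalities are generated by only $n$ short vectors.

**Techniques from Earlier Work.** Truncating a likelihood ratio, as in Lemma 4.2, is the pseudo-calibration idea of Barak et al. (2019). Brown-Cohen & Raghavendra (2020) applied it to extended formulations. Lemma 4.4 is a removal lemma of the kind studied by Friedgut & Regev (2018). Its proof and that of Lemma 4.6 adapt ideas from decision list compression (Lovett et al., 2021). Lemma 4.5 is a second-moment argument for spread families (see Alweiss et al., 2021). The tree in Section 5 resembles the range searching method of Chan (2017).

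## 3. Problem Formulation

### 3.1. Sound Formulations

A *formulation* is a CNF formula, or a system of linear equations and inequalities, in the selection variables and any auxiliary variables. Its *size* is the number of hard clauses or inequalities. It need not be efficiently computable from the instance.

**Definition 3.1.** A formulation is *sound* if, for every discriminating set $K$, it has a solution with $0\le s\le\mathbf 1_K$.

Soundness ensures that the optimum is not overestimated under any choice of weights. The pairwise encoding is sound. It stays sound if we drop constraints, add definitions or implied constraints, or exclude non-minimal solutions.

**Definition 3.2.** A CNF formulation *enforces* a pair $e$ if unit propagation reaches a conflict after $s_c$ is set to 0 for all $c\in\mathrm{Sep}(e)$. An LP *enforces $e$ at level* $\theta\in(0,1]$ if all its solutions satisfy $s(\mathrm{Sep}(e))\ge\theta$.

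If we ask only for exactness, a small encoding follows from standard tools.

**Proposition 3.3.** *Every instance has a CNF formulation of size $O(|\mathcal C|\,n\log^2n)$ whose solutions project exactly onto the discriminating sets.*

*Proof.* For each sample form the word $(s_c\wedge c(\mathbf x_i))_{c\in\mathcal C}$, followed by a bit for its prediction. Sort the words lexicographically with the network of Batcher (1968). It has $O(n\log^2 n)$ comparators, each with $O(|\mathcal C|)$ gates. The selection is discriminating exactly when no two adjacent words differ only in the last bit. Encode each gate of this circuit with a constant number of hard clauses, and require the output to be true. $\square$

### 3.2. Random Instances

**Definition 3.4.** An instance is *$\lambda$-random* if the outputs of $m=\lceil\lambda\log n\rceil$ designated clauses on the $n$ samples are independent fair bits. The other clauses and the predictions are arbitrary.

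The simplest example has single-literal clauses on distinct variables, split evenly between $\mathcal C^+$ and $\mathcal C^-$, and uniformly random samples. We call it the *majority instance*. It has $\Theta(n^2)$ discriminating pairs with probability $1-o(1)$.

## 4. Lower Bounds

Fix a sufficiently large constant $\lambda$, and let $n$ be sufficiently large in terms of $\lambda$. Consider a $\lambda$-random instance and identify its designated clauses with $[m]$. Put
$$\sigma=\sqrt{\log\lambda},\qquad \Lambda=n^{(\log\sigma)/\sigma}.$$
All constants in $O(\cdot)$ in this section are absolute. Hence a factor $\Lambda^{O(1)}$ is at most $n^\varepsilon$ once $\lambda$ is large enough in terms of $\varepsilon$. In particular, we may assume that each such factor below is at most $\sqrt n$. Any fixed polynomial in $m$ is at most $\Lambda$.

Let $\mu_p$ be the distribution on subsets of $[m]$ that includes each element independently with probability $p$. Put
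$$\mu=\mu_{1/2},\qquad\delta_0=\frac{20\log n}{m},\qquad\nu=\mu_{\delta_0},\qquad w=80\log n.$$
"Measure" refers to $\mu$ unless stated otherwise. We write $B[p]$ for the random subset of $B$ that keeps each element independently with probability $p$.

### 4.1. Small Circuits and Agreement Sets

The *agreement set* of a pair $e$ is $B_e=[m]\setminus\mathrm{Sep}(e)$. Let $G_0$ consist of the sets $K\subseteq[m]$ with $|K|\le w$ that are contained in no agreement set. These sets are discriminating whatever the predictions are. Our circuits have gates of fan-in two and take the indicator vector of a set $B\subseteq[m]$ as input.

**Lemma 4.1.** *With probability at least $1-3/n$, both of the following hold.*

*(a) $\nu(G_0)\ge1-n^{-10}$.*

*(b) For all $g\ge1$, every circuit with $g$ gates that accepts a family of measure at most $n^{-3}$ accepts $B_e$ for at most $8g^2$ pairs $e$.*

*Proof.* (a) Over the data and $K\sim\nu$, we have $\Pr[K\subseteq B_e]=(1-\delta_0/2)^m\le n^{-14}$. By Markov's inequality, with probability at least $1-1/n$ the sets contained in some $B_e$ have $\nu$-measure at most $n^{-11}$. A Chernoff bound gives $\nu(|K|>w)\le n^{-11}$.

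(b) The claim is trivial for $g>n$. For $g\le n$ there are at most $(16(g+m)^2)^g\le n^{3g}$ circuits. The agreement sets along the edges of a fixed forest on $[n]$ are independent and uniform, as one sees by exposing each tree from a root. There are at most $n^{8g}$ forests with $4g$ edges. So the probability that some eligible circuit accepts all edges of such a forest is at most $n^{3g}n^{8g}n^{-12g}=n^{-g}$. These probabilities sum to at most $2/n$. Finally, a graph whose spanning forest has fewer than $4g$ edges has at most $\binom{4g}{2}\le8g^2$ edges. $\square$

For the rest of this section, fix data for which (a) and (b) hold.

We next construct the circuits. Let $\delta$ satisfy
$$20\log n\le\delta m\le4^\sigma\log n, \tag{2}$$
and put $\rho=\delta/(1-\delta)$. Then $\rho\le2\delta\le\lambda^{-1/2}$. Define
$$a_c(B)=\begin{cases}1&c\in B\\-1&c\notin B,\end{cases}\qquad z_c(K)=\begin{cases}1&c\in K\\-\rho&c\notin K.\end{cases}$$
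Write $a^I$ and $z^I$ for the products over $c\in I$. Under $\mu_\delta$, the $z_c$ are independent with mean 0 and variance $\rho$. Checking one coordinate at a time shows that the density of $B[2\delta]$ with respect to $\mu_\delta$ is
$$\psi_B=\prod_c(1+a_c(B)z_c)=\sum_Ia^I(B)z^I.$$
We truncate it at degree $d=\lceil36\log n/\sigma^2\rceil$:
$$D_B=\sum_{|I|\le d}a^I(B)z^I.$$

Put $H=(6\mathrm e\,\delta m/d)^d$. By (2), $H=(2^{O(\sigma)})^d=n^{O(1/\sigma)}\le\Lambda^{O(1)}$. If $|K|\le4\delta m$, then $\sum_c|z_c(K)|\le6\delta m$. Since $\sum_{j\le d}x^j/j!\le(\mathrm ex/d)^d$ for $x\ge d$, we obtain
$$|D_B(K)|\le H\ \text{ if }|K|\le4\delta m,\qquad \mathbb E_{\mu_\delta}D_B^2=\sum_{j\le d}\binom mj\rho^j\le H. \tag{3}$$

**Lemma 4.2.** *Let $\delta$ satisfy (2) and let $1/n\le\tau\le1$. Let $v:2^{[m]}\to[0,n^5]$ vanish on sets larger than $4\delta m$ and satisfy $\mathbb E_{\mu_\delta}v\le1$. Then there is a function $f:2^{[m]}\to\mathbb R$ such that:*

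*(a) $|f(B)-\mathbb E_{\mu_\delta}[vD_B]|\le\tau$ for all $B$;*

*(b) $|f(B)-\mathbb E\,v(B[2\delta])|\le2\tau$ for all $B$ outside a family of measure at most $n^{-11}$;*

*(c) $f(B)$ can be compared with any fixed threshold by a circuit of size $\Lambda^{O(1)}\tau^{-2}$.*

*Proof.* Perform $q=\lceil8H^2(m+2)/\tau^2\rceil$ independent trials. Each trial yields the function $B\mapsto D_B(K)$ with probability $v(K)\mu_\delta(K)$, and the zero function with the remaining probability. By (3) and Hoeffding's inequality, the average at a fixed $B$ differs from $\mathbb E[vD_B]$ by more than $\tau/2$ with probability at most $2\mathrm e^{-m-2}$. Hence some outcome is accurate for all $2^m$ sets $B$. Round each sampled function to the nearest multiple of $\tau$, and let $f$ be the average. This gives (a).

By Parseval's identity, first for $\mu$ and then for $\mu_\delta$,
$$\mathbb E_{B\sim\mu}\big(\mathbb E[v(\psi_B-D_B)]\big)^2=\sum_{|I|>d}\big(\mathbb E[vz^I]\big)^2\le\rho^d\,\mathbb Ev^2\le n^{-18}\cdot n^5.$$
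So $|\mathbb E[v\psi_B]-\mathbb E[vD_B]|\le\tau$ outside a family of measure at most $n^{-11}$. This gives (b).

For fixed $K$, the value $D_B(K)$ depends only on $|B\cap K|$ and $|B\setminus K|$. Each rounded function is therefore given by a table of at most $(m+1)^2$ integers with $O(\log n)$ bits. Looking up, adding and comparing takes $q\cdot m^{O(1)}$ gates, which gives (c). $\square$

### 4.2. Linear Relaxations

**Theorem 4.3.** *For every $\varepsilon>0$ there is a $\lambda$ such that a $\lambda$-random instance has the following property with probability $1-O(1/n)$. For all $\theta\in(0,1]$, every sound LP of size $S$ enforces at most $(S+1)\,\theta^{-4}n^\varepsilon$ pairs at level $\theta$.*

*Proof.* Let $E$ be the set of pairs enforced at level $\theta$, and put $r=S+m+1$. We show that $|E|\le r\theta^{-4}\Lambda^{O(1)}$. We may assume that $E\neq\emptyset$, $r\le n^2$ and $\theta\ge n^{-1/2}$.

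*Factorization.* For each $K\in G_0$ fix a solution with $0\le s^K\le\mathbf 1_K$. For $e\in E$,
$$|K\setminus B_e|-\theta=\big(s^K(\mathrm{Sep}(e))-\theta\big)+\sum_{c\in[m]\setminus B_e}\big(\mathbf 1_K(c)-s_c^K\big).$$
By Farkas' lemma, the first bracket is a nonnegative combination of the constant 1 and the $S$ slacks of the solution. The coefficients depend only on $e$. Thus there are nonnegative functions $u_j,v_j$ with
$$|K\setminus B_e|-\theta=\sum_{j=1}^ru_j(e)v_j(K)\qquad(e\in E,\ K\in G_0). \tag{4}$$
Omit the terms with $u_j\equiv0$, and rescale the others so that $\max_eu_j(e)=1$. Then $v_j\le w$. Extend $v_j$ by zero outside $G_0$, and put $\bar v_j=\mathbb E_\nu v_j$.

*Exceptional pairs.* Let $\delta=\delta_0$ and $\tau=\theta/(120\log n)$. For each $j$ with $\bar v_j\ge n^{-4}$, apply Lemma 4.2 to $v_j/\bar v_j$ and obtain $f_j$. Since $v_j\ge0$, the family $\{B:f_j(B)<-2\tau\}$ has measure at most $n^{-11}$. Call $e$ *exceptional* if $B_e$ lies in one of these families. By Lemma 4.1(b), at most $r\theta^{-4}\Lambda^{O(1)}$ pairs are exceptional.

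*Every enforced pair is exceptional.* Suppose that $e\in E$ is not, and write $B=B_e$. Multiply (4) by $\mathbf 1_{G_0}D_B$ and take expectations under $\nu$.

On the right, Lemma 4.2(a) gives $\mathbb E[v_jD_B]\ge-3\tau\bar v_j$ whenever $\bar v_j\ge n^{-4}$. By (3), the other terms contribute at least $-rHn^{-4}\ge-n^{-3/2}$ in total. Also, $\sum_ju_j(e)\bar v_j\le\mathbb E|K|=20\log n$. So the right side is at least $-\theta/2-n^{-3/2}$.

On the left, $|K\setminus B|-\theta$ has degree at most one in the $z_c$. Its expectation against $D_B$ therefore equals its expectation against $\psi_B$. This is $-\theta$, because $B[2\delta]\subseteq B$. By Cauchy–Schwarz, (3) and Lemma 4.1(a), restricting to $G_0$ changes the expectation by at most $m\sqrt{Hn^{-10}}\le n^{-2}$.

Together these give $\theta/2\le n^{-3/2}+n^{-2}$, which contradicts $\theta\ge n^{-1/2}$. $\square$

### 4.3. Approximating Upward Closures

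A long chain of propagations may give only an exponentially small LP level. Theorem 4.3 therefore does not cover unit propagation, and we need an approximation that survives long chains.

For a family $Y\subseteq G_0$, let $Y^\uparrow$ consist of all $B\subseteq[m]$ that contain a member of $Y$. We show that, after a few members of $Y$ are deleted, $Y^\uparrow$ is very close to a family with a small circuit. Put $\xi=n^{-600}$.

**Lemma 4.4.** *Let $Y\subseteq G_0$. Let $X$ be a family such that $\nu\{K\in Y:K\subseteq B\}\le\xi$ for all $B\in X$. Then some $Y'\subseteq Y$ satisfies $\nu(Y\setminus Y')\le n^{-300}$ and $\mu(X\cap Y'^{\uparrow})\le n^{-20}$.*

*Proof.* Let $x(K)=\mu\{B\in X:B\supseteq K\}$. Double counting gives $\sum_{K\in Y}\nu(K)x(K)\le\xi$. So $Y'=\{K\in Y:x(K)\le\sqrt\xi\}$ satisfies the first claim.

Order $Y'$. Let $C_K$ consist of the sets $B$ for which $K$ is the first member of $Y'$ contained in $B$. These families partition $Y'^{\uparrow}$. The family $N_K=\{B\setminus K:B\in C_K\}$ is downward closed on the ground set $[m]\setminus K$.

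Let $p=1-1/\sqrt2$. The union of two independent $\mu_p$-random sets is uniform, so $\mu(N_K)\le\mu_p(N_K)^2$. Therefore
$$\sqrt{\mu(C_K)}\le2^{-|K|/2}\mu_p(N_K)=(\sqrt2\,p)^{-|K|}\mu_p(C_K)\le3^w\mu_p(C_K).$$
It follows that
$$\mu(X\cap Y'^{\uparrow})\le\sum_{K\in Y'}\sqrt{x(K)\,\mu(C_K)}\le\xi^{1/4}3^w\le n^{-20}.\qquad\square$$

The next lemma handles the sets $B$ that contain many members of $Y$. Put
$$b=\frac{600\log n}\sigma,\qquad t=\sigma2^\sigma\delta_0,\qquad\gamma=\sigma^{-2},\qquad\beta=\mathrm e^{-w/\sigma}=n^{-O(1/\sigma)}.$$
Note that $t/\gamma<1$. For $I\subseteq[m]$ with $|I|\le b$, define
$$F(Y,I)=\{B\supseteq I:\ \Pr[I\cup B[t]\in Y^\uparrow]\ge\beta\},$$
$$F^+(Y,I)=\{B\supseteq I:\ \Pr[I\cup B[t/\gamma]\in Y^\uparrow]\ge\beta/2\}.$$
Both families are upward closed, and $F(Y,I)\subseteq F^+(Y,I)\subseteq Y^\uparrow$. We call $(Y,I)$ a *term*.

**Lemma 4.5.** *If $Y\subseteq G_0$ and $\nu\{K\in Y:K\subseteq B\}>\xi$, then $B\in F(Y,I)$ for some $I$ with $|I|\le b$.*

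*Proof.* Let $P$ be $\nu$ conditioned on $K\in Y$ and $K\subseteq B$. Put $\alpha=2^\sigma\delta_0$. Choose an inclusion-maximal $I$ with $P(K\supseteq I)\ge\alpha^{|I|}$. Then $I\subseteq B$. Since $P(K\supseteq I)\le\delta_0^{|I|}/\xi$, we also have $|I|\le b$.

Let $Q$ be the law of $K\setminus I$ under $P$, given $K\supseteq I$. By maximality, a $Q$-random set contains any given $U$ with probability at most $\alpha^{|U|}$. Define
$$Z=\sum_JQ(J)\,t^{-|J|}\,\mathbf 1[J\subseteq B[t]].$$
Then $\mathbb EZ=1$. For independent $J,J'\sim Q$,
$$\mathbb EZ^2=\mathbb E\,t^{-|J\cap J'|}\le\mathbb E\sum_{U\subseteq J}(\alpha/t)^{|U|}\le(1+1/\sigma)^w\le1/\beta.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge\beta$. If $Z>0$, then $I\cup B[t]\in Y^\uparrow$. $\square$

There are too many terms to include them all in a small circuit. The next lemma shows that few are needed once $F$ is enlarged to $F^+$.

**Lemma 4.6.** *Take at most $n^5$ families $Y\subseteq G_0$, and all their terms. Then $\Lambda^{O(1)}$ of the families $F^+(Y,I)$ cover the union of all the $F(Y,I)$, up to measure $n^{-11}$.*

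*Proof.* The number of terms is $N\le n^5(\mathrm em/b)^b=n^{O(\sigma)}$. Write their families as $F_i$ and $F_i^+$. We show that for every $X\subseteq\bigcup_iF_i$ with $\mu(X)\ge n^{-11}$, some $F_i^+$ covers a $\Lambda^{-O(1)}$ fraction of $X$. Greedy covering then proves the lemma.

Partition $X$ into parts $X_i\subseteq F_i$. Discard the parts of measure less than $\zeta=n^{-11}/(2N)$. At least half of $X$ remains, and we continue to call it $X$. Suppose that every $F_i^+$ covers at most a $1/(4M)$ fraction of $X$, where $M$ is a positive integer. It suffices to show that $M\le\Lambda^{O(1)}$.

Draw $i_1,\dots,i_M$ independently, choosing $i$ with probability $\mu(X_i)/\mu(X)$. Put
$$U_j=\bigcup_{k\ne j}F^+_{i_k},\qquad C_j=X_{i_j}\setminus U_j,\qquad C_j^+=F^+_{i_j}\setminus U_j.$$
The families $C_j^+$ are pairwise disjoint. The expected fraction of $X_{i_j}$ covered by $U_j$ is at most $1/4$. By Markov's inequality and averaging, there is an outcome in which $\mu(C_j)\ge\zeta/2$ for at least $M/2$ indices $j$.

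Fix such a $j$, with term $(Y,I)$. For $B\in C_j$ let $B'=I\cup B[\gamma]$. Since $U_j$ is upward closed and $B'\subseteq B$, we have $B'\notin U_j$. The set $I\cup B'[t/\gamma]$ has the same law as $I\cup B[t]$. Hence, with probability at least $\beta/2$, we have $B'\in F^+(Y,I)$ and so $B'\in C_j^+$.

Now let $B$ be uniform among the supersets of $I$, and define $B'$ as before. Put $x=\Pr[B\in C_j]\ge\zeta/2$ and $y=\Pr[B'\in C_j^+]$. For $c\notin I$, the variables $\mathbb E[a_c(B)\mid B']$ are independent, with mean 0 and variance $\gamma/(2-\gamma)\le\gamma$. Apply (1) to the indicator of $C_j$ on this subcube. It shows that $\Pr[B\in C_j\mid B']$ has $L^2$-norm at most $x^{1/(1+\gamma)}$. By Cauchy–Schwarz,
$$x\beta/2\le\Pr[B\in C_j,\ B'\in C_j^+]\le x^{1/(1+\gamma)}\sqrt y.$$
Thus $y\ge(\beta/2)^2x^{2\gamma}$, and
$$\mu_{\gamma/2}(C_j^+)=(\gamma/2)^{|I|}\,y\ge(\gamma/2)^b\,(\beta/2)^2\,(\zeta/2)^{2\gamma}.$$
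The first factor is $n^{-O((\log\sigma)/\sigma)}$, and the other two are $n^{-O(1/\sigma)}$. So at least $M/2$ disjoint families each have $\mu_{\gamma/2}$-measure at least $\Lambda^{-O(1)}$. Therefore $M\le\Lambda^{O(1)}$. $\square$

Call $Y\subseteq G_0$ *tame* if $Y^\uparrow\setminus\bigcup_{|I|\le b}F(Y,I)$ has measure at most $n^{-9}$.

**Proposition 4.7.**

*(a) If $Y\subseteq G_0$ is not tame, some $Y'\subseteq Y$ satisfies $\nu(Y\setminus Y')\le n^{-300}$ and $\mu(Y'^{\uparrow})\le\mu(Y^\uparrow)-n^{-9}/2$.*

*(b) If $Y$ is tame, a circuit of size $\Lambda^{O(1)}$ decides membership in $Y^\uparrow$ outside a family of measure at most $2n^{-9}$.*

*(c) Among any $n^5$ or fewer tame families, there are at most $\Lambda^{O(1)}$ whose upward closures cover the union of all the upward closures, up to measure $2n^{-4}$.*

*Proof.* (a) By Lemma 4.5, the family $X=Y^\uparrow\setminus\bigcup_IF(Y,I)$ satisfies the hypothesis of Lemma 4.4. The resulting $Y'^{\uparrow}$ misses all but measure $n^{-20}$ of $X$, and $\mu(X)>n^{-9}$.

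(b) Consider one term $(Y,I)$. The value $\delta=t/(2\gamma)$ satisfies (2), since $\delta m=10\sigma^32^\sigma\log n$. Apply Lemma 4.2 with $\tau=\beta/10$ to
$$v(W)=\mathbf 1[I\cup W\in Y^\uparrow\text{ and }|W|\le4\delta m].$$
By a Chernoff bound, the size restriction changes $\mathbb E\,v(B[2\delta])$ by at most $n^{-10}$. Take the circuit that tests whether $I\subseteq B$ and $f(B)\ge\beta/4$. Outside a family of measure at most $n^{-11}$, it accepts every member of $F^+(Y,I)$ and rejects every set not in $Y^\uparrow$.

Now take the disjunction of these circuits over the terms that Lemma 4.6 supplies for $Y$. Its error is at most $n^{-9}+n^{-11}+\Lambda^{O(1)}n^{-11}\le2n^{-9}$.

(c) Apply Lemma 4.6 to all the families together, and keep those that occur in a chosen term. The uncovered measure is at most $n^5\cdot n^{-9}+n^{-11}$. $\square$

### 4.4. Unit Propagation

**Theorem 4.8.** *For every $\varepsilon>0$ there is a $\lambda$ such that a $\lambda$-random instance has the following property with probability $1-O(1/n)$. Every sound CNF formulation of size $S$ enforces at most $Sn^\varepsilon$ pairs.*

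*Proof.* We may assume that $S\le n^2$.

*Preparation.* For each $K\in G_0$ fix a satisfying assignment $\varphi_K$ with $s\le\mathbf 1_K$. Set $s_c=0$ for all $c\notin[m]$ and simplify. This preserves every $\varphi_K$ and every enforced pair.

For each enforced pair fix one run of unit propagation that ends in a conflict. Delete all hard clauses used in none of these runs. A run propagates at most $S$ variables, and it assigns every variable of every hard clause it uses. So at most $n^4+m$ variables remain, and at most $n^5$ literals.

*Making all literals tame.* Start with $G=G_0$. For a literal $\ell$ let
$$Y_\ell=\{K\in G:\varphi_K\text{ makes }\ell\text{ true}\}.$$
While some $Y_\ell$ is not tame, apply Proposition 4.7(a) and delete $Y_\ell\setminus Y'_\ell$ from $G$. No measure $\mu(Y_\ell^\uparrow)$ ever increases, so each literal is treated at most $2n^9$ times. At the end, all $Y_\ell$ are tame and $\nu(G)\ge1-2n^{-10}$. For uniform $B$, the subset $B[2\delta_0]$ has law $\nu$. Hence also $\mu(G^\uparrow)\ge1-2n^{-10}$.

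Call $\ell$ *possible* at $B$ if $B\in Y_\ell^\uparrow$. Fix the circuit of Proposition 4.7(b) for each $Y_\ell$, and call $\ell$ *protected* at $B$ if this circuit accepts $B$. The literal $s_c$ is possible only if $c\in B$. We add this condition to its circuit, which does not increase the error.

*One circuit per hard clause.* Let $C$ be a hard clause. Apply Proposition 4.7(c) to the literals of $C$, obtaining $C_1\subseteq C$. Apply it again to $C\setminus C_1$, obtaining $C_2\subseteq C\setminus C_1$. Call $C$ *safe* at $B$ if at least one of the following holds:

1. two distinct literals of $C_1\cup C_2$ are protected;
2. some $\ell\in C_1$ is protected and $\neg\ell$ is not.

Safety is decided by a circuit of size $\Lambda^{O(1)}$.

We claim that $C$ is unsafe on a family of measure at most $n^{-3}$. Exclude the sets $B$ outside $G^\uparrow$ and those missed by one of the two covers. Also exclude those at which the circuit of $\ell$ or $\neg\ell$ errs for some $\ell\in C_1\cup C_2$. The excluded measure is at most
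$$2n^{-10}+4n^{-4}+\Lambda^{O(1)}n^{-9}\le n^{-3}.$$

Any remaining $B$ contains some $K\in G$, and $\varphi_K$ satisfies $C$. So some literal of $C$ is possible, and by the first cover some $\ell\in C_1$ is possible. Suppose that a second literal of $C$ is possible. Either it lies in $C_1$, or the second cover gives a possible literal in $C_2$. In both cases condition 1 holds. Otherwise, every $K\in G$ with $K\subseteq B$ has $\varphi_K(\ell)=1$. Then $\neg\ell$ is not possible, and condition 2 holds. This proves the claim.

By Lemma 4.1(b), each hard clause is unsafe at $B_e$ for at most $\Lambda^{O(1)}$ pairs $e$.

*Safe hard clauses give no conflict.* Suppose that all hard clauses are safe at $B_e$. We show by induction that unit propagation for $e$ never makes a protected literal false. The initially false literals are the $s_c$ with $c\notin B_e$, and these are not protected. A hard clause satisfying condition 1 has two literals that are not false, so it cannot propagate. One satisfying condition 2 can propagate only $\ell$, which falsifies only the unprotected literal $\neg\ell$.

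Every hard clause contains a protected literal, so no conflict occurs. Hence for every enforced pair $e$, some hard clause is unsafe at $B_e$. There are at most $S\Lambda^{O(1)}$ such pairs. $\square$

## 5. The Logarithmic Threshold

The constant $\lambda$ in Section 4 grows as $\varepsilon$ tends to zero. We now show that it must.

**Theorem 5.1.** *For every $\lambda$ there is a $\kappa>0$ such that every instance with $|\mathcal C|\le\lambda\log n$ has:*

*(a) a sound CNF formulation of size $O(n^{2-\kappa})$ that enforces all discriminating pairs;*

*(b) a sound LP of size $O(n^{2-\kappa})$ that enforces all of them at level $1-1/\log n$.*

*Proof.* Write $\mathcal C=[m]$, and let $\mathcal A$ be the family of separating sets of discriminating pairs. Choose a constant $\eta\in(0,1/4)$ and put $h=\lfloor\eta\log n\rfloor$. If $\eta$ is small enough in terms of $\lambda$ and $n$ is large, then $\binom{m+h}{h}\le\sqrt n$. We can also ensure that at most $\sqrt n$ subsets of $[m]$ have size at most $2\eta m$.

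*A decision tree.* We query a selection $K$. Each node has a universe $U$, a residual family $\mathcal R$, and a family $\mathcal H$ of recorded sets. Initially $U=[m]$, $\mathcal R=\mathcal A$ and $\mathcal H=\emptyset$. Repeat the following until $\mathcal R$ is empty or $h$ *reductions* have occurred.

- If some $c\in U$ lies in at least $\eta|\mathcal R|$ residual sets, ask whether $c\in K$. If not, remove $c$ from $U$. If so, record $\{c\}$ and remove from $\mathcal R$ all sets containing $c$. A positive answer counts as a reduction.
- Otherwise, at least half of the sets $A\in\mathcal R$ have $|A\cap U|\le2\eta m$. Record $A\cap U$ for each of them and remove them from $\mathcal R$. This also counts as a reduction.

A path has at most $m$ negative and $h$ positive answers, so there are at most $\sqrt n$ leaves. At a leaf $t$,
$$|\mathcal H_t|\le\sqrt n+m,\qquad|\mathcal R_t|\le(1-\eta)^hn^2\le2n^{2-\eta^2}.$$
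Every $A\in\mathcal A\setminus\mathcal R_t$ contains a member of $\mathcal H_t$. Since $K\subseteq U$ throughout, a discriminating set $K$ that reaches $t$ meets every member of $\mathcal H_t$.

*Groups.* Put $q=\lceil n^{2-\eta^2/2}\rceil$, $r=\lceil10/\eta^2\rceil$ and $\Delta=\lceil rm\log n\rceil$. Form $\Delta$ independent partitions of $\mathcal A$, each by assigning the sets independently and uniformly to $q$ groups.

For a leaf $t$ and $A\in\mathcal A$, a *collision* is a partition together with a set $A'\in\mathcal R_t\setminus\{A\}$ that it places in the group of $A$. These events are independent, and their expected number is at most $n^{-\eta^2/3}$. So $r$ or more occur with probability at most $n^{-10/3}$. By a union bound, we can fix the partitions so that every $(t,A)$ has fewer than $r$ collisions. In particular, each group contains at most $r$ members of each $\mathcal R_t$.

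(a) Introduce a variable $y_{t,J}$ for each leaf $t$ and each $J\subseteq[m]$ with $|J|\le r$. Add the hard clauses
$$y_{t,J}\to\bigvee_{c\in R}s_c\quad(R\in\mathcal H_t),\qquad y_{t,J}\to s_c\quad(c\in J).$$
For each group $\Gamma$ of the first partition, add the disjunction of all $y_{t,J}$ such that $J$ meets every member of $\Gamma\cap\mathcal R_t$. The size is at most $q+n(\log n)^{O(1)}$.

Let $K$ be a discriminating set with leaf $t$. Set $s=\mathbf 1_K$, and make exactly the variables $y_{t,J}$ with $J\subseteq K$ true. This satisfies the formula, which is therefore sound.

Now set $s_c=0$ for all $c\in A$, where $A\in\Gamma$. For each $y_{t,J}$ in the disjunction for $\Gamma$, either $A$ contains a member of $\mathcal H_t$, or $A$ meets $J$. Unit propagation makes all these variables false and reaches a conflict.

(b) Introduce variables $y_t$ and $s_{t,c}$, subject to
$$\sum_ty_t=1,\qquad0\le s_{t,c}\le y_t,\qquad s_c=\sum_ts_{t,c},\qquad s_t(R)\ge y_t\quad(R\in\mathcal H_t).$$
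For each of the $\Delta q$ groups $\Gamma$, add the inequality
$$\sum_t\ \sum_{A\in\Gamma\cap\mathcal R_t}\big(s_t(A)-y_t\big)\ge0. \tag{5}$$
For soundness, take $y_t=1$ and $s_t=\mathbf 1_K$ at the leaf of $K$, and zero at all other leaves.

Fix $A\in\mathcal A$ and sum (5) over the $\Delta$ groups containing it. The terms for sets other than $A$ are collisions, and they total at most $\sum_t rm\,y_t=rm$. Hence
$$\sum_{t:\,A\in\mathcal R_t}(s_t(A)-y_t)\ge-rm/\Delta.$$
At every other leaf, $s_t(A)\ge y_t$. So $s(A)\ge1-1/\log n$.

Both formulations have size $O(n^{2-\kappa})$ with $\kappa=\eta^2/3$. $\square$

**Corollary 5.2.** *Consider instances with $n$ samples and $m=m(n)$ clauses. The worst-case minimum size of a sound CNF formulation that enforces all discriminating pairs is*
$$n^{2-o(1)}\ \text{ if }m=\omega(\log n),\qquad\text{and at most }\ n^{2-\Omega(1)}\ \text{ if }m=O(\log n).$$
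*The same holds for sound LPs at any fixed level $\theta\in(0,1)$.*

*Proof.* If $m=\omega(\log n)$, the majority instance is $\lambda$-random for every fixed $\lambda$ and all large $n$. Theorems 4.3 and 4.8 give the lower bound. The pairwise constraints alone are sound and give the upper bound $n^2$. The second case is Theorem 5.1. $\square$

The pairwise LP is a set cover relaxation, so its value is within a factor $O(\log n)$ of the optimum for all weights. Smaller LPs lose a polynomial factor.

**Corollary 5.3.** *Fix $\varepsilon\in(0,1)$. With probability $1-o(1)$, the majority instance with $\omega(\log n)$ clauses has the following property. For every sound LP of size at most $n^{2-\varepsilon}$, there are positive integer weights under which its value is at most $n^{-\varepsilon/10}$ times the MDCS optimum.*

*Proof.* Apply Theorem 4.3 with $\varepsilon/2$ and $\theta=n^{-\varepsilon/10}$. Only $o(n^2)$ pairs are enforced at this level. So some solution has $s(\mathrm{Sep}(e))<\theta$ for a discriminating pair $e$. Give weight $W$ to the clauses in $\mathrm{Sep}(e)$ and weight 1 to the others. Every discriminating set costs at least $W$, while this solution costs less than $\theta W$ for large $W$. $\square$

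## 6. Discussion

**Why Partitioning Is Hard to Beat.** Splitting the samples into $p$ blocks uses $O(n^2/p)$ constraints and enforces the pairs inside the blocks. On random instances above the threshold, no sound formulation of that size enforces more than $n^{2+o(1)}/p$ pairs. This includes formulations based on sorting networks, hashing or decision diagrams. In particular, the exact encoding of Proposition 3.3 misses almost all pairs under propagation when $\omega(\log n)\le|\mathcal C|\le n^{o(1)}$.

**What Remains Possible.** The bounds concern formulations and do not bound running time. A solver can find a violated pair by sorting clause patterns, and then add that one constraint. It can also use the objective to discard feasible solutions, which falls outside Definition 3.1. These are the natural routes to exact compression at scale.

**Limitations.** The results are asymptotic. Our constant $\lambda$ is large, so they give no numerical bound for a 200-clause machine. A trained TM may also have correlated clause outputs that permit smaller encodings. Theorem 5.1 reduces the number of constraints, but some of them are long, and we do not claim a subquadratic total length. We do not know whether semidefinite relaxations obey the same lower bound.

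## 7. Conclusion

We have determined when the quadratic cost of discriminating-set compression can be avoided:

1. With $\omega(\log n)$ clauses, preserving unit propagation requires $n^{2-o(1)}$ hard clauses, even with arbitrary auxiliary variables.
2. In the same range, an LP with a subpolynomial integrality gap for all weights requires $n^{2-o(1)}$ inequalities.
3. With $O(\log n)$ clauses, both tasks can be done with $n^{2-\Omega(1)}$ constraints.

The lower bounds hold already for a majority vote over single literals, on almost every sample set.

## Impact Statement

This work is theoretical. It may guide the design of solvers for compact, interpretable classifiers, and we see no specific risks arising from it.
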